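# Bets at Random Times: Scale-Free Regret for Symmetric Bandits with Corrupted Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The MARS algorithm of Moravej Khorasani and Weyer has logarithmic regret for bandits with symmetric rewards and needs no scale parameter. Its bound requires exponential moments, and a single corrupted reward can make its regret linear. We let an adversary replace the rewards of an unknown number $C$ of rounds by arbitrary values. Let $c^*$ be the optimal coefficient of $\log n$ without corruption, which is at most one third of the coefficient in the MARS bound. For every $\theta>1$ we give an anytime, scale-free policy with regret at most $\theta c^*\log n+O(1+C)$, under no moment assumption. We prove that $\theta=1$ is impossible for every policy. It becomes possible when $C$ is replaced by $Cg(C)$, however slowly $g$ diverges.

## 1 Introduction

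A stochastic bandit $\nu$ has $K\ge2$ arms. In round $t$ an agent selects an arm $A_t$ and receives an independent reward with law $\nu_{A_t}$. Throughout, each $\nu_i$ has a density symmetric about a centre $\mu_i$, which is the mean if the mean exists. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. If $T_i(n)$ counts the pulls of arm $i$ in $n$ rounds, the regret is

$$R_n=\sum_i\Delta_i\,\mathbb E T_i(n).$$

Suppose that the centred log-moment generating function of $\nu_i$ is bounded by an unknown convex function $\psi_i$, with conjugate $\psi_i^*$. The main result of [1], its Theorem 3, states that MARS tuned to the horizon satisfies

$$R_n\le\sum_{i:\Delta_i>0}\Big(3+\frac{3\log n}{x_i}\Big)\Delta_i,\qquad x_i=-\log\Big(\frac12+\frac12e^{-\psi_i^*(\Delta_i)}\Big).\tag{1}$$

This guarantee has two shortcomings. The first is its constant. Write $F^m$ for the reflection of a law $F$ about $m$, and define

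$$D(F,m)=\mathrm{KL}\Big(F\,\Big\|\,\frac{F+F^m}2\Big),\qquad J_i=\inf_{m\ge\mu^*}D(\nu_i,m),\qquad c^*(\nu)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{J_i}.$$

The classical lower bound [2, 3] for this model is $(c^*(\nu)-o(1))\log n$, and $J_i\ge x_i$ (Lemma 1 and Corollary 1).

The second is that every observation must obey the model. Take two arms with bounded rewards. MARS starts with the worse arm with probability $1/2$. If that one reward is replaced by a large enough number, every subsample containing it has a huge average until the horizon, and the regret is linear.

We therefore allow an adversary who knows $\nu$, the policy and the past. Before the agent randomizes in round $t$, the adversary may *mark* the round. In a marked round it sees the action and the reward, and replaces the observation by any real number. At most $C$ rounds are marked. The agent knows neither $C$ nor the marks, and the setting of [1] has $C=0$.

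### 1.1 Related Works

For symmetric rewards with a finite moment of order above one, Tamás, Szentpéteri and Csáji [4] obtain anytime regret $O(\log^2n)$ without parameters. Ramdas [5] characterizes the reward classes on which one policy attains the classical lower bound. These results concern uncorrupted rewards. Without a restriction such as symmetry, scale-free logarithmic regret is impossible [6].

Corruption chosen before the action was introduced in [7] and studied further in [8, 9, 10]. These works assume a known reward range and give the logarithmic term only up to constant or logarithmic factors. Unbounded corruption occurring at a known random rate is treated in [11]. The closest question to ours is that of [12], which combines asymptotic optimality with adaptive corruption for Gaussian rewards. Here the shapes and scales of the rewards are unknown as well.

Several ingredients are borrowed.

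- Betting against symmetry with odd functions is described in [13].
- Hiding exploration at random times comes from [7, 8].
- Sampling an arm at a rate inverse to the evidence against it is in the spirit of [14].
- Our weight update is a form of fixed share [15], and medians of pair averages go back to [16].
- The lower bounds use a late change of the environment, as in [17].

### 1.2 Contributions

We propose BRAT (**B**ets at **Ra**ndom **T**imes) and determine when a near-optimal constant is compatible with a linear cost of corruption.

1. For every $\theta>1$, one version has $R_n\le\theta c^*(\nu)\log n+B(1+C)$ for all $n$ and $C$ (Theorem 3(a)).
2. For every $g\uparrow\infty$, another version attains the exact constant $c^*(\nu)$ with corruption term $O(Cg(C))$ (Theorem 3(b)).
3. No policy has both the exact constant and a corruption term $O(C)$ on all instances, even if it knows the horizon (Theorem 4).

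The new content is this trade-off, not the value of $c^*$ at $C=0$. Relative to (1), the constant is smaller, the horizon and moment assumptions disappear, and corruption is allowed.

There are two qualifications. The constant $B$ depends on $\nu$ and $\theta$ and is far larger than the additive term in (1), so we do not improve (1) at short horizons. Also, uncorrupted rewards here are i.i.d., as in the problem formulation of [1], and we read its continuity assumption as the existence of densities.

### 1.3 Notation

Arm 1 is optimal, and other optimal arms are allowed. We assume that some gap is positive and write $\Delta_{\min}$ for the smallest positive gap. The *pairs* of a list $y_1,\dots,y_s$ are $(y_{2k-1},y_{2k})$ for $k\le\lfloor s/2\rfloor$.

Let $\|F-F'\|$ be the supremum of $|F(I)-F'(I)|$ over intervals $I$. For the empirical law $\hat F_N$ of $N$ independent samples, the Dvoretzky–Kiefer–Wolfowitz inequality [18] gives

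$$\Pr\{\|\hat F_N-F\|>z\}\le2e^{-Nz^2/2}.\tag{2}$$

Section 2 constructs a test. Section 3 gives the algorithm and its regret, Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the supplement.

## 2 A Betting Test for the Centre of Symmetry

Fix integers $q\ge17$ and $r\ge1$, and put

$$\eta=1/q,\qquad \ell=q^3,\qquad h=(\ell+4)\log2,\qquad u(y)=\frac{1-y^{-\eta}}{\eta}.$$

The function $u$ is concave, satisfies $u\le\log$, and increases with $q$.

**Definition 1.** *A bet is an odd function $\varphi$ with $|\varphi|\le1-\eta$ that is constant on each of at most $r$ intervals partitioning $(0,\infty)$. Its gain under $F$ at $m$, and the best gain, are*

$$G(F,m,\varphi)=\int u\big(1+\varphi(x-m)\big)\,dF(x),\qquad G_{q,r}(F,m)=\sup_\varphi G(F,m,\varphi).$$

The best gain is nonnegative, at most $\log2$, and nondecreasing in $q$ and $r$.

The test takes a threshold $\hat m$ and a list of $s$ earlier observations, with empirical law $\hat Q$. For each $m$, let $\varphi_m$ maximize $G(\hat Q,m,\cdot)$. We place its breakpoints at distances from $m$ to the observations, and select it by a fixed rule using only the order of these distances and the signs. This choice is measurable and does not depend on units. Set

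$$\hat G=\inf_{m\ge\hat m}G_{q,r}(\hat Q,m),\qquad N=\min\big\{s,\ \lceil(1+3\eta)h/\hat G\rceil\big\},$$

with $N=s$ if $\hat G=0$. The test collects $N$ new observations $Y_1,\dots,Y_N$. It *rejects* a value $m$ if $m<\hat m$, or if both of the following hold:

- **(R1)** $\sum_{k\le N}\log(1+\varphi_m(Y_k-m))\ge h$.
- **(R2)** At most $N/4+\sqrt{qN}$ of the pair averages exceed $\hat m$.

The first theorem protects a good arm, however misleading the earlier observations are.

**Theorem 1.** *Let $F$ have a density symmetric about $\mu$, and let $d>0$. There are $a_0=a_0(F,d)\ge1$ and $w=w(F,d,q)\in(0,d]$ with the following property. Let $r$ and $\hat Q$ be arbitrary, let $\hat m\le\mu-d$, and let the $Y_k$ be i.i.d. with law $F$. For each $m\in[\mu-w,\mu]$, with probability at least $1-2^{-\ell-3}$, the value $m$ is not rejected, even after any change of fewer than $N/(a_0\ell)$ of the $Y_k$.*

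*Proof.* See Section S1 in the supplement. □

The second theorem shows that the test is efficient when the earlier observations are accurate.

**Theorem 2.** *Let the $Y_k$ be i.i.d. with a law $F$ symmetric about $\mu\le\hat m$, and let $\gamma>0$. Assume that*

- *$G_{q,r}(F,m)\ge\gamma$ for all $m\ge\hat m$;*
- *$|G(\hat Q,m,\varphi)-G(F,m,\varphi)|\le\eta\gamma/2$ for all $m$ and all bets $\varphi$;*
- *$s\ge2h/\gamma$.*

*Then $N\le\frac{(1+3\eta)h}{(1-\eta)\gamma}+1$, and each fixed $m$ is rejected with probability at least $1-\eta$. All $m$ are rejected simultaneously with probability at least*

$$1-e^{-4q}-2\exp\Big(-\frac{q\gamma}{60r^2\log^2q}\Big).\tag{3}$$

*Proof.* See Section S2 in the supplement. □

## 3 Algorithm and Regret Bound

Each arm $i$ keeps a list of observations called its *record*. Let $\hat\mu_i$ be the lower median of the record's pair averages, and $\hat\sigma_i$ the lower median of its absolute pair differences.

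Each arm also keeps a waiting time $W_i\ge1$ and a probability measure $\pi_i$ on candidate centres. It alternates between idle periods and *blocks*, and each block runs one test. The parameters of the test are functions $q(s)$ and $r(s)$ of the record size.

---

**Algorithm 1: BRAT**

Pull each arm twice and put the observations in its record. Set $W_i=1$, let $\pi_i$ be the point mass at $\hat\mu_i$, and make every arm idle. In each later round:

1. Let the *leader* $j$ be the first maximizer of $\hat\mu_j$.
2. Draw an arm $i$ uniformly. *Serve* it with probability $1/(2W_i)$ if it is idle, and with probability $\frac12\min\{1,N/W_i\}$ if it has an open block with test size $N$.
3. If $i$ is not served, pull $j$ and append the observation to the record of $j$.
4. If $i$ is served and idle, *open a block*. Fix the test of Section 2 from the current record of $i$ and $\hat m=\hat\mu_j$. Let $\Pi$ be the law of $\hat\mu_j+\hat\sigma_j\xi$, where $\xi$ is standard exponential. Then pull $j$ as in step 3.
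5. If $i$ is served and already has an open block, pull $i$. The first $N$ such pulls supply the test, and the next $\lceil\eta N\rceil$ go to the record of $i$. After the last of these, set $\omega(m)=1/2$ for rejected $m$ and $\omega(m)=2$ otherwise. Compute $Z$ as below, set $W_i\leftarrow\max\{1,W_iZ^{-\ell}\}$, and make $i$ idle.

---

**Fixed version.** Here $q(s)=q$ is constant, $r(s)=\lceil s^{1/4}\rceil$, and

$$Z=\int\omega\,d(\pi_i+\eta\Pi),\qquad d\pi_i\leftarrow Z^{-1}\omega\,d(\pi_i+\eta\Pi).$$

**Growing version.** Let $g:[0,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Choose nondecreasing, unbounded integers $q(s)\ge17$ such that

$$4^{q(s)^3}\le\min\{\log s,\ g(\sqrt{\log s})\}\quad\text{for all large }s.\tag{4}$$

Set $r(s)=\lceil\log q(s)\rceil$ and $Z=\sup_m\omega(m)$. The measures $\pi_i$ are not used.

In both versions $1/2\le Z\le4$. Neither version uses $n$ or $C$. The actions are unchanged if all observations undergo the same increasing affine map.

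A block is spread over about $W_i$ rounds, so disturbing it costs the adversary a number of marks proportional to $W_i$. In the fixed version a block multiplies $W_i$ by at most a constant, which makes the cost of corruption linear. Such a short block may fail to reject all candidate centres at once. The measure $\pi_i$ tracks the centres that survive repeatedly.

**Theorem 3.** *Let every $\nu_i$ have a symmetric density. The following hold for all $n\ge1$, all integers $C\ge0$, and every adversary marking at most $C$ rounds.*

*(a) The fixed version satisfies, with $\theta=q/(q-16)$ and a finite $B=B(\nu,q)$,*

$$R_n\le\theta c^*(\nu)\log n+B(1+C).$$

*(b) The growing version satisfies, for every $\theta>1$ and a finite $B$ depending only on $\nu$, $\theta$, $g$ and $q(\cdot)$,*

$$R_n\le\theta c^*(\nu)\log n+B\big(1+Cg(C)\big).$$

*Proof.* See Section S3 in the supplement. □

The policy in (b) does not depend on $\theta$, so its asymptotic constant is exactly $c^*(\nu)$. The next corollary compares this constant with earlier bounds.

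**Corollary 1.** *Under the assumptions of (1), $J_i\ge x_i$. Hence the fixed version satisfies*

$$R_n\le\sum_{i:\Delta_i>0}\frac{\theta\log n}{x_i}\,\Delta_i+B(1+C).$$

*If $\nu_i$ only has variance at most $\sigma_i^2$, then $\Delta_i/J_i\le2\sigma_i^2/\Delta_i+2\Delta_i$. If its central absolute moment of order $p\in(1,2]$ is at most $\sigma_i^p$, then $1/J_i\le(2+2\sigma_i/\Delta_i)^{p/(p-1)}$.*

*Proof.* See Section S4 in the supplement. □

For the sub-Gaussian envelope $\psi_i(\lambda)=\sigma_i^2\lambda^2/2$, arm $i$ contributes at least $12\sigma_i^2/\Delta_i$ to the coefficient in (1), because $x_i\le\psi_i^*(\Delta_i)/2$. The improvement therefore approaches a factor of $6/\theta$ or more for small gaps. For heavy tails, the order $\log^2n$ of [4] becomes $\log n$.

## 4 Lower Bounds

Call a policy *$\theta$-efficient* if $\limsup_nR_n/\log n\le\theta c^*(\nu)$ on every instance when $C=0$. Say that it has *price $B$ at $\nu$* if $R_n\le BC+n^{o(1)}$, uniformly over $C$ and the adversary. Write $U[a,b]$ for the uniform law.

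**Theorem 4.** *Consider a $\theta$-efficient policy for two arms.*

*(a) The policy may depend on the horizon. If it has a finite price $B$ at*

$$\nu_1=\tfrac12U[0,1]+\tfrac12U[5,6],\qquad \nu_2=U[3/2,5/2],$$

*then $\theta>1$ and $B\ge\theta/(\theta-1)$.*

*(b) If the policy is anytime and has price $B$ at $(\mathcal N(\Delta,1),\mathcal N(0,1))$ with $\Delta>0$, then $B\ge M\Delta/4$ for every integer $M\ge2$ with $32\theta\Delta^2M\log M\le1$.*

*Proof.* See Section S5 in the supplement. □

Part (a) shows that neither $\theta>1$ in Theorem 3(a) nor the diverging $g$ in Theorem 3(b) can be removed. Part (b) shows that, for fixed $\theta$, the price must be $\Omega(1/(\Delta\log(1/\Delta)))$ as $\Delta\to0$. It cannot be bounded using only the scale of the rewards.

## 5 Conclusion

For symmetric bandits of unknown scale, a linear cost of corruption is compatible with $\theta$-efficiency exactly when $\theta>1$. At $\theta=1$, an arbitrarily slowly diverging extra factor is necessary and sufficient.

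BRAT is a theoretical construction, and we report no experiments. Our bound on its price grows at least exponentially in $(\theta-1)^{-3}$, whereas Theorem 4(a) only requires order $(\theta-1)^{-1}$. The optimal price remains open.

# Supplement

## S1 Proof of Theorem 1

Let $Y,Y'$ be independent with law $F$. By symmetry, $Y+Y'-2\mu$ has the law of $Y-Y'$. This law is symmetric and gives positive mass to every neighbourhood of zero. Hence

$$\kappa:=\Pr\{(Y+Y')/2>\mu-d\}-\tfrac12>0.\tag{5}$$

Put $N_0=a_0\ell$, where $a_0$ will be large in terms of $\kappa$ only. Since $m\ge\mu-d\ge\hat m$, rejection requires both (R1) and (R2).

Suppose that $N>N_0$, and let $N'=\lfloor N/2\rfloor$. By Hoeffding's inequality, at least $(1+\kappa)N'/2$ pair averages exceed $\hat m$, except with probability $e^{-\kappa^2N'/2}$. For large $a_0$ this probability is at most $2^{-\ell-3}$. Since $q\le N/a_0$, for large $a_0$ we also have

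$$(1+\kappa)N'/2-N/N_0>N/4+\sqrt{qN}.$$

Thus (R2) fails even after the permitted changes.

Suppose that $N\le N_0$. Then no change is permitted. Let $f$ be the density of $F$. Translation is continuous in $L^1$, so we can choose $w\in(0,d]$ such that

$$\int|f(m+z)-f(\mu+z)|\,dz\le(\log2)/N_0\qquad\text{for }m\in[\mu-w,\mu].$$

Every bet is odd and bounded by one, so $\mathbb E\varphi_m(Y-m)\le(\log2)/N_0$. Therefore $\mathbb E\prod_k(1+\varphi_m(Y_k-m))\le2$. By Markov's inequality, (R1) has probability at most $2e^{-h}=2^{-\ell-3}$. □

## S2 Proof of Theorem 2

The assumptions give $\hat G\ge(1-\eta)\gamma\ge\gamma/2$, which proves the bound on $N$. Since $\gamma\le\log2$ and $q\ge17$, we have $\lceil(1+3\eta)h/\hat G\rceil\le2h/\gamma\le s$. So $N$ equals this ceiling. For every $m\ge\hat m$,

$$N\,G(F,m,\varphi_m)\ge N(\hat G-\eta\gamma/2)\ge(1-\eta)(1+3\eta)h\ge(1+\eta)h.\tag{6}$$

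Each pair average exceeds $\hat m$ with probability at most $1/2$. By Hoeffding's inequality, (R2) fails with probability at most $e^{-4q}$.

Fix $m\ge\hat m$. We have $\mathbb E(1+\varphi_m(Y_1-m))^{-\eta}=1-\eta G(F,m,\varphi_m)$. Markov's inequality and (6) show that (R1) fails with probability at most

$$e^{\eta h}e^{-\eta(1+\eta)h}=e^{-\eta^2h}\le2^{-q}.$$

Since $2^{-q}+e^{-4q}\le\eta$, the claim for fixed $m$ follows.

Let $\hat F_N$ be the empirical law of the $Y_k$. The function $\log(1+\varphi_m(\cdot-m))$ is bounded by $\log q$ in absolute value and has at most $3r$ constant pieces. Using $\log\ge u$ and (6), simultaneously for all $m\ge\hat m$,

$$\sum_k\log(1+\varphi_m(Y_k-m))\ge(1+\eta)h-3rN\log q\,\|\hat F_N-F\|.$$

Apply (2) with $z=\eta h/(3rN\log q)$. The inequalities $N\le2h/\gamma$ and $\eta^2h\ge q\log2$ give (3). □

## S3 Proof of Theorem 3

### Properties of the constant

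Let $F$ have density $f$, and write $\bar F=(F+F^m)/2$. For any odd $\varphi$ with values in $(-1,1)$, the function $1+\varphi(\cdot-m)$ has mean one under $\bar F$. Jensen's inequality gives

$$\int\log(1+\varphi(x-m))\,dF(x)\le D(F,m).\tag{7}$$

**Lemma 1.** *If $\Delta_i>0$, then $0<J_i\le\log2$. A policy with regret at most $n^{o(1)}$ on every uncorrupted instance has $\liminf_nR_n/\log n\ge c^*(\nu)$.*

*Proof.* We can write

$$D(F,m)=\int_0^\infty\Phi(f(m+z),f(m-z))\,dz,\qquad \Phi(x,y)=x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}.$$

Here $\Phi$ is continuous and $0\le\Phi\le(x+y)\log2$. Continuity of translation in $L^1$ and generalized dominated convergence show that $D(F,\cdot)$ is continuous. It is at most $\log2$. It tends to $\log2$ as $m\to\infty$, by (7) applied to negative multiples of the sign function. Finally, $D(\nu_i,m)>0$ for $m\ne\mu_i$, since a probability law has at most one centre of symmetry. This proves the first claim.

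The bound of [3] states that $\liminf_n\mathbb ET_i(n)/\log n\ge1/\mathrm{KL}(\nu_i\|Q)$ for every law $Q$ in the model that would make arm $i$ strictly best. Take $Q=(\nu_i+\nu_i^m)/2$ with $m>\mu^*$ and use continuity. □

**Lemma 2.** *If $\Delta_i>0$, then for each $q$ there are $r_0$ and $\varepsilon>0$ such that $G_{q,r_0}(\nu_i,m)\ge(1-\eta)^4J_i$ for all $m\ge\mu^*-\varepsilon$.*

*Proof.* Put $F=\nu_i$ and fix $m\ge\mu^*$. Then $y=dF/d\bar F$ takes values in $[0,2]$ and equals $1+\chi(\cdot-m)$ for an odd function $\chi$. On $(0,2]$,

$$(y\,u(y))''=(1-\eta)y^{-1-\eta}\ge(1-\eta)^2/y.$$

So $y\,u(y)-(1-\eta)^2y\log y$ is convex and vanishes at one. Concavity of $u$, followed by Jensen's inequality, gives

$$G(F,m,(1-\eta)\chi)\ge(1-\eta)\int y\,u(y)\,d\bar F\ge(1-\eta)^3D(F,m).$$

Approximating $(1-\eta)\chi$ by odd step functions gives a bet, for some $r$, whose gain exceeds $(1-\eta)^4J_i$. The gain of a fixed bet is continuous in $m$, so this holds on a neighbourhood of $m$.

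As $m\to\infty$, the gain of $-(1-\eta)\operatorname{sign}$ tends to $u(2-\eta)\ge(1-\eta)^2\log2$. This bet handles all large $m$. Finitely many of the neighbourhoods cover the rest of $[\mu^*,\infty)$, and their union extends slightly to the left of $\mu^*$. □

### Accuracy of long records

Let $q_0=q$ in the fixed version. In the growing version let $q_0\ge17$ be arbitrary. Put

$$\eta_0=1/q_0,\qquad\theta_0=\frac1{1-16\eta_0},\qquad\gamma_i=(1-\eta_0)^4J_i,\qquad d=\Delta_{\min}/2.$$

Choose $\varepsilon\le d/2$ and $r_0$ so that Lemma 2 holds at $q_0$ for all suboptimal arms. Constants below may depend on $\nu$, $q_0$ and the schedules, but not on $n$, $C$ or the adversary.

Give each arm two independent i.i.d. streams of clean rewards, one for its record and one for its tests. This does not change the law of the interaction. Let $\mathcal F_0$ be generated by the entire clean record streams, and include it in every history. Given the history at the opening of a block, its clean test rewards are still i.i.d. Write $Z^\circ$ for the value of $Z$ that they would produce. We continue the algorithm past round $n$ with no further marks.

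**Lemma 3.** *There are a constant $a\ge1$ and an $\mathcal F_0$-measurable integer $L_0$ with all moments finite, neither depending on $C$, with the following property. Suppose that the record of arm $i$ has size $s\ge\max\{L_0,aCq(s)^2\}$.*

*(i) We have $|\hat\mu_i-\mu_i|\le\varepsilon$ and $1/a\le\hat\sigma_i\le a$.*

*(ii) If $\Delta_i>0$ and a block of arm $i$ is opened with $\hat m\ge\mu^*-\varepsilon$, then, conditionally on the history at its opening,*

$$N+\lceil\eta N\rceil\le\frac{\theta_0}{J_i}\,\mathbb E[-\ell\log Z^\circ].\tag{8}$$

*Proof.* For each arm consider three empirical laws: those of the first $s$ clean record entries, their pair averages, and their absolute pair differences. Let $L_0$ be the least integer, above a sufficiently large constant, from which on all of them stay within $s^{-1/3}$ of their true laws in $\|\cdot\|$. By (2), $L_0$ has all moments.

By (5) and symmetry, a pair average lies in each of $[\mu_i-\varepsilon,\infty)$ and $(-\infty,\mu_i+\varepsilon]$ with probability above $1/2$. For large $a$, an absolute pair difference lies in $[1/a,a]$ with probability above $3/4$. Corruption changes each empirical frequency by at most $3C/s\le3/a$. This proves (i).

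For (ii), the integrand defining a gain is bounded by $q$ in absolute value and has at most $3r$ constant pieces. Thus

$$|G(\hat Q,m,\varphi)-G(\nu_i,m,\varphi)|\le3rq\,s^{-1/3}+2qC/s\le\eta\gamma_i/2,$$

provided $a\ge8/\gamma_i$ and $s$ is large. For large $s$ we also have $q\ge q_0$, $r\ge r_0$ and $s\ge2h/\gamma_i$. By Lemma 2, Theorem 2 applies with $\gamma=\gamma_i$. Using $J_i\le\log2$,

$$N+\lceil\eta N\rceil\le\frac{(1+\eta_0)(1+3\eta_0)(\ell+4)\log2}{(1-\eta_0)^5J_i}+3\le\frac{\ell\log2}{(1-10\eta_0)J_i}.$$

In the fixed version, Fubini's theorem gives $\mathbb EZ^\circ\le(1+\eta)(1+3\eta)/2$. Jensen's inequality then gives

$$\mathbb E[-\log Z^\circ]\ge(1-6\eta_0)\log2.$$

In the growing version, (3) is at least $1-\eta_0$ for large $s$, which gives the same inequality. Combining the last two displays proves (8). □

Let $L_C$ be the least positive integer such that $s\ge aCq(s)^2$ for all $s\ge L_C$. Then

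$$C\le L_C\le1+aCq(L_C)^2.\tag{9}$$

Put $L=\max\{L_0,L_C\}$, $\ell(s)=q(s)^3$ and $\Psi(s)=s\,\ell(s)2^{\ell(s)}$.

Consider the blocks of one arm that are opened while its record is shorter than $L$. Each adds at least $\lceil N/q(L)\rceil$ entries to the record, and the last has $N<L$. Hence

$$\text{there are at most $L$ such blocks, and their test sizes sum to at most }2q(L)L.\tag{10}$$

### Recovery of an optimal arm

Let $\tau$ be the first round after which some optimal arm has a record of size at least $L$.

**Lemma 4.** *$\mathbb E[\tau\mid\mathcal F_0]=O(\Psi(L))$.*

*Proof.* All expectations in this proof are conditional on $\mathcal F_0$, so $L$ is fixed.

Call a round *unsettled* if the leader's record is shorter than $L$. In such a round that record grows with probability at least $1/2$. The expected number of unsettled rounds is therefore at most $2KL$.

In a settled round $t\le\tau$ the leader $j$ is suboptimal. Lemma 3 gives

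$$\min_i\mu_i-\varepsilon\le\hat\mu_j\le\mu^*-d,\qquad 1/a\le\hat\sigma_j\le a.\tag{11}$$

Take $a_0$ from Theorem 1 with $F=\nu_1$. In the fixed version take $w$ from it as well, and let $I=[\mu^*-w,\mu^*]$. By (11), there is a constant $p_0\in(0,1]$ such that $\Pi(I)\ge p_0$ for every block opened in such a round.

Number the cycles of arm 1 by $b=1,2,\dots$, where a cycle is an idle period followed by a block. In this proof $W_b$, $\pi_b$ and $N_b$ denote the values for arm 1 in cycle $b$. Let $S_b$ be the event that this cycle starts by round $\tau$, and $O_b$ the event that its block opens by round $\tau$. Then $S_{b+1}\subset O_b\subset S_b$. Define

$$\begin{aligned}
V_b&=W_b(\pi_b(I)+\eta p_0)^{-\ell},&\Lambda&=(2/(\eta p_0))^\ell&&\text{in the fixed version},\\
V_b&=W_b,&\Lambda&=2^{\ell(L)}&&\text{in the growing version}.
\end{aligned}$$

In both cases $W_b=O(V_b)$ and $V_1\le\Lambda$. Since $Z\ge1/2$, we have $V_{b+1}\le\Lambda W_b$ on $O_b$.

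Call a block *spoiled* if it opens in an unsettled round, or if at least $N_b/(a_0\ell)$ of its test pulls are marked.

*Unspoiled blocks.* Suppose that $O_b$ holds and the block opens in a settled round. In the fixed version put $\tilde\pi=\pi_b+\eta\Pi$, so that $\tilde\pi(I)\ge\pi_b(I)+\eta p_0$. If $W_{b+1}=1$, then $V_{b+1}\le\Lambda$. Otherwise the factor $Z$ cancels between the two updates, and Jensen's inequality gives

$$V_{b+1}\le W_b\Big(\int_I\omega\,d\tilde\pi\Big)^{-\ell}\le V_b\int_I\omega^{-\ell}\,\frac{d\tilde\pi}{\tilde\pi(I)}.$$

In the growing version, $V_{b+1}\le\Lambda+V_b\,\omega(\mu^*)^{-\ell}$.

Condition on the history at the opening. For each value of $m$ appearing in these bounds, Theorem 1 gives

$$\mathbb E[\omega(m)^{-\ell};\text{ unspoiled}]\le2^{-\ell}+2^\ell2^{-\ell-3}\le\tfrac12.$$

Consequently, in both versions,

$$\mathbb E[V_{b+1};S_{b+1}]\le\tfrac12\mathbb E[V_b;S_b]+\Lambda\Pr(O_b)+\Lambda\,\mathbb E[W_b;O_b,\text{ spoiled}].\tag{12}$$

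*Spoiled blocks.* In each idle round the block opens with probability $1/(2KW_b)$. So the expected sum of $W_b$ over blocks opened in unsettled rounds is at most $2KL/(2K)=L$.

Let $H_b$ count the marked test pulls of block $b$. A mark is chosen before the agent randomizes, so it meets a test pull with probability at most $N_b/(2KW_b)$. Hence

$$\mathbb E\sum_b\frac{W_bH_b}{N_b}\le C.$$

On $O_b$, the indicator of $H_b\ge N_b/(a_0\ell)$ is at most $a_0\ell(L)H_b/N_b$. It follows that

$$\sum_b\mathbb E[W_b;O_b,\text{ spoiled}]\le L+a_0\ell(L)C.$$

*Summation.* By (10), at most $L$ of the events $O_b$ occur, so all these sums are finite. Summing (12) and using $C\le L$ gives

$$\sum_b\mathbb E[V_b;S_b]\le2\Lambda\big(1+2L+a_0\ell(L)C\big)=O(\Psi(L)).$$

An idle period has expected length $2KW_b$. A block has at most $2N_b$ pulls, so its expected length is at most $4K(W_b+N_b)$. By (10),

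$$\mathbb E\tau\le2K+6K\sum_b\mathbb E[W_b;S_b]+8Kq(L)L=O(\Psi(L)).\qquad\square$$

### Counting suboptimal pulls

Fix an arm $i$ with $\Delta_i>0$. After round $\tau$ the leader's estimate is always at least $\mu^*-\varepsilon$. Arm $i$ can then lead only while its record is shorter than $L$.

Call a block of arm $i$ *regular* if it opens after $\tau$ with record size at least $L$. Outside regular blocks, arm $i$ has at most

- $\tau$ pulls up to round $\tau$;
- $L$ later pulls as leader;
- $2\tau$ pulls in a block open at time $\tau$;
- $4q(L)L$ pulls in the blocks covered by (10).

By Lemma 4, the expectation of this total is $O(\mathbb E\Psi(L))$. Since $\Psi(s)=O(s^2)$ and $L_0$ has all moments, this is $O(1+\Psi(L_C))$.

Let $\mathcal R$ be the set of regular blocks opened by round $n$. These blocks are consecutive, and membership in $\mathcal R$ is known at the opening. Summing (8), their expected number of pulls is at most

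$$\frac{\theta_0}{J_i}\,\mathbb E\sum_{b\in\mathcal R}(-\ell_b\log Z_b^\circ).$$

Let $W^{\rm last}$ be the waiting time at the opening of the last block in $\mathcal R$, or one if $\mathcal R$ is empty. Each block increases $\log W_i$ by at least $-\ell_b\log Z_b$, and always $W_i\ge1$. Also, $Z_b\ne Z_b^\circ$ for at most $C$ blocks, and always $Z_b/Z_b^\circ\le8$. Telescoping gives

$$\sum_{b\in\mathcal R}(-\ell_b\log Z_b^\circ)\le\log W^{\rm last}+(3C+1)\ell(n)\log2.$$

In any round, a block with waiting time above $x$ opens with probability at most $1/x$. Thus $\Pr\{W^{\rm last}>x\}\le n/x$, and $\mathbb E\log W^{\rm last}\le\log n+1$. Summing over the arms,

$$R_n\le\theta_0c^*(\nu)\log n+O\big(\Psi(L_C)+(1+C)\ell(n)\big).\tag{13}$$

In the fixed version $\ell$ is constant, so (9) and (13) prove (a).

In the growing version put $\ell_C=\ell(\lfloor e^{C^2}\rfloor)$. For large $C$, (4) and (9) give $L_C\le e^{C^2}$ and $4^{\ell_C}\le g(C)$. Therefore

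$$\Psi(L_C)=O\big(1+C\ell_C^22^{\ell_C}\big)=O(1+Cg(C)).$$

If $C\le\sqrt{\log n}$, then $(1+C)\ell(n)=o(\log n)$ by (4). Otherwise $n\le e^{C^2}$, so $(1+C)\ell(n)\le(1+C)\ell_C=O(1+Cg(C))$. Choosing $q_0$ with $\theta_0<\theta$ proves (b). □

## S4 Proof of Corollary 1

Let $Y\sim\nu_i$, $m\ge\mu^*$ and $\lambda\ge0$. Inequality (7) with $\varphi(z)=-\tanh(\lambda z/2)$ gives

$$D(\nu_i,m)\ge\mathbb E\log\frac2{1+e^{\lambda(Y-m)}}.\tag{14}$$

By Jensen's inequality, the right side is at least $-\log(\frac12+\frac12e^{\psi_i(\lambda)-\lambda\Delta_i})$. Optimizing over $\lambda$ gives $J_i\ge x_i$.

Put $\delta=m-\mu_i\ge\Delta_i$ and $t=\lambda/2$. The right side of (14) equals $t\delta-\mathbb E\log\cosh(t(Y-m))$. Using $\log\cosh z\le z^2/2$ and $t=\delta/(\sigma_i^2+\delta^2)$ gives

$$D(\nu_i,m)\ge\frac{\delta^2}{2(\sigma_i^2+\delta^2)}.$$

Under the moment bound of order $p$, use $\log\cosh z\le|z|^p$, $\mathbb E|Y-m|^p\le(\sigma_i+\delta)^p$ and $t^{p-1}=\delta/(2(\sigma_i+\delta)^p)$. This gives

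$$D(\nu_i,m)\ge\Big(\frac{\delta}{2(\sigma_i+\delta)}\Big)^{p/(p-1)}.$$

Both bounds increase with $\delta$, which proves the claims. □

## S5 Proof of Theorem 4

**Part (a).** On the uncorrupted instance $Q=(U[0,1],\nu_2)$, arm 1 is suboptimal and $J_1=\log2$. For the policy with horizon $n$, put $k(t)=\mathbb E_QT_1(t)$. Efficiency gives $k(n)\le(\theta+o(1))\log_2n$.

On $\nu$, arm 2 has gap one. Let the adversary mark the first $C$ rounds and replace the rewards of arm 1 by fresh $U[0,1]$ samples. Up to round $C$ the observations have the same law as under $Q$. Since $\nu_1\ge\frac12U[0,1]$ as measures, for $t>C$ we have

$$\Pr\{A_t=2\}\ge\mathbb E_Q\big[2^{-(T_1(t)-T_1(C))};A_t=2\big]\ge2^{k(C)-k(t)}-\Pr\nolimits_Q\{A_t=1\},$$

where the last step uses Jensen's inequality. With $S(C)=\sum_{t=C+1}^n2^{-k(t)}$, this gives

$$R_n\ge C+2^{k(C)}S(C)-k(n).$$

Fix $\alpha\in(0,1)$ and $B'>\max\{B-1,0\}$. For large $n$ and all integers $C\in[n^\alpha,n]$, the price assumption yields $S(C)\le B'C2^{-k(C)}$. Therefore

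$$S(C-1)=S(C)+2^{-k(C)}\ge\Big(1+\frac1{B'C}\Big)S(C).$$

Multiplying over $\lceil n^\alpha\rceil<C\le\lfloor n/2\rfloor$ and using $S(\lfloor n/2\rfloor)\ge(n/2)2^{-k(n)}$, we obtain

$$B'\lceil n^\alpha\rceil\ge S(\lceil n^\alpha\rceil)\ge n^{(1-\alpha)/B'+1-\theta-o(1)}.$$

Let $n\to\infty$ and then $\alpha\to0$. This gives $(\theta-1)B'\ge1$ for every admissible $B'$. Hence $\theta>1$ and $B\ge1+1/(\theta-1)$.

**Part (b).** Let $E=[-\Delta-w,-\Delta+w]$ with $0<w<\Delta$, and let $U_E$ be uniform on $E$. Define

$$Q_1=(1-1/M)\,\mathcal N(-\Delta,1)+U_E/M,\qquad Q=(Q_1,\mathcal N(0,1)).$$

For $m\ge0$, the reflection of $E$ about $m$ is disjoint from $E$ and has $Q_1$-mass at most $w$. Apply (7) with the value $0.9$ on $E$, $-0.9$ on its reflection, and zero elsewhere. For small $w$, the constant $J_1$ of the instance $Q$ satisfies

$$J_1\ge M^{-1}\log1.9-w\log10>1/(2M).$$

Put $k(t)=\mathbb E_QT_1(t)$. Efficiency gives $\limsup_t k(t)/\log t<2\theta M$. So there are arbitrarily large powers $v$ of $M$ with

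$$k(Mv)-k(v)\le2\theta M\log M.$$

Run the policy on the Gaussian instance up to $n=Mv$. The adversary marks the first $v$ rounds and replaces the rewards of arm 1 by samples from $Q_1$. It marks each later round independently with probability $1/M$, and then replaces a reward of arm 1 by a sample from $U_E$.

By convexity, the divergence from $Q_1$ to the law of a later observation of arm 1 is at most $2\Delta^2$. By the chain rule, the divergence from the history under $Q$ to the corrupted history is at most $4\theta\Delta^2M\log M\le1/8$. Pinsker's inequality bounds their total variation distance by $1/4$.

Under $Q$ we have $\mathbb ET_2(n)=(1-o(1))n$, so under corruption $\mathbb ET_2(n)\ge(3/4-o(1))n$. Stopping the adversary after $C=3v$ marks changes the history only with probability $o(1)$. Thus

$$3Bv+n^{o(1)}\ge(3/4-o(1))\Delta Mv.$$

Letting $v\to\infty$ gives $B\ge M\Delta/4$. □
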